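# Lower Bounds on the Reduction of Support Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Support Vector Machine (SVM) classifies a point by evaluating one kernel function for each support vector. Pontil and Verri observed that $m+1$ support vectors suffice if the feature space has finite dimension $m$. We study how far this reduction can be taken for the two kernels they consider, with inputs of dimension at least two. For the polynomial kernel $m-1$ support vectors always suffice, while on suitable separable training sets every expansion on $m-2$ training points is essentially at chance level.

For the Gaussian kernel we let the SVM be replaced by any finite program in which arithmetic, roots, and comparisons are free, and only calls to functions like $\exp$ and $\log$ are counted. For almost every training set, an SVM with $k\ge3$ support vectors, at least one margin vector, and a decision function taking both signs requires exactly $k$ calls. No fixed program with fewer calls can approximate its decisions arbitrarily well by tuning parameters. Finally, for every program with at most $k-2$ calls we construct training sets that the SVM separates with $k$ support vectors and on which the program, for all parameter values, is essentially at chance level.

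## 1 Introduction

The time that an SVM (Cortes and Vapnik 1995) spends on a new point is proportional to the number of support vectors, which on noisy data grows linearly with the training set (Steinwart 2003). Recognition, however, uses only the sign of the decision function, and the same sign may have a shorter description. Pontil and Verri (1998) showed that in a feature space of dimension $m$ at most $m+1$ support vectors are needed. Their argument gives no reduction for infinite kernels. Other methods discard linearly dependent support vectors (Downs, Gates, and Masters 2001), use fewer kernels with freely chosen centres (Burges 1996; Xu et al. 2015), or replace the expansion by a different formula (Claesen et al. 2014).

The lower bounds known to us concern replacements that are again kernel expansions. They rest on sign changes along a line (Schmitt 2002; Bengio, Delalleau, and Le Roux 2006), or on special data sets with centres confined to the data (Bengio, Delalleau, and Le Roux 2006; Cotter, Shalev-Shwartz, and Srebro 2013). They do not tell us whether a typical Gaussian SVM can be shortened, or whether a different kind of machine could take the same decisions with fewer exponentials.

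Our purpose is to answer these questions. In plain words, the idea is to cut the decision surface with a plane and ask for the lowest order of an algebraic differential equation satisfied by the resulting curve. A program with $t$ transcendental calls draws curves of order at most $t$, and so do its limits as the parameters vary. The curve of a typical Gaussian SVM with $k$ support vectors has order at least $k$.

The last fact is derived from a theorem of Ax (1971). The passage to the limit uses o-minimality, which Macintyre and Sontag (1993) applied to neural networks. Programs like ours were studied by Grigoriev and Vorobjov (1996), who bounded from below the total number of steps needed to test membership in a polyhedron. Here only the transcendental steps are counted, and the bound is exact.

Section 2 collects the definitions and the results we quote. Section 3 treats first the polynomial and then the Gaussian kernel, and section 4 discusses the scope of the bounds. One lemma is proved in the Appendix.

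## 2 Theoretical overview

We first fix the notation for SVMs and then describe the machines allowed to replace them. Throughout, the input space is $\mathbb R^n$ with $n\ge2$.

### 2.1 Support vectors

Let $x_1,\dots,x_N$ be distinct points with labels $y_i\in\{-1,1\}$, both labels being present. Given a kernel $K$ and $C>0$, the SVM is obtained from

**Problem P1**

$$\text{Maximize}\quad \sum_i\alpha_i-\frac12\sum_{i,j}\alpha_i\alpha_jy_iy_jK(x_i,x_j)\qquad\text{subject to}\quad\sum_i y_i\alpha_i=0,\quad 0\le\alpha_i\le C.$$

A point $x$ is classified by the sign of the decision function

$$f(x)=b+\sum_i\alpha_iy_iK(x,x_i).\tag{1}$$

The points with $\alpha_i>0$ are the *support vectors*. As in (Pontil and Verri 1998), we call them *margin vectors* if $\alpha_i<C$ and *errors* if $\alpha_i=C$. By the Kuhn-Tucker conditions, a feasible $\alpha$ and an offset $b$ are optimal if and only if $y_if(x_i)$ equals 1 at the margin vectors, is at most 1 at the errors, and is at least 1 at the other points.

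We consider the polynomial and Gaussian kernels

$$K(x,x')=(1+x\cdot x')^d,\qquad K(x,x')=\exp\left(-\frac{\|x-x'\|^2}{2\sigma^2}\right).$$

The first has a feature space of dimension $m=\binom{n+d}{d}$. For the second the kernel matrix is positive definite, so $\alpha$ is unique. If there is a margin vector, $b$ is unique too.

### 2.2 Programs

**Definition 1.** A *program* $\Pi$ is a finite rooted tree that operates on an input $x\in\mathbb R^n$, a vector $\theta$ of real parameters, and real constants. Each internal node applies to values already available one of the following:

1. a *free instruction*: a sum, a product, a reciprocal, or a root of a positive number;
2. a *call*: $\exp u$, $\log u$, $\arctan u$, $\tan u$ for $|u|<\pi/2$, or a fixed real power of $u>0$;
3. a *test*, which branches according to whether a value is negative, zero, or positive.

Each leaf carries an output in $\{-1,0,1\}$, and $\Pi_\theta(x)$ is the output reached from $x$. Operations are guarded by tests, so that an illegal argument leads to the output 0. The *cost* of $\Pi$ is the largest number of calls on a path from the root to a leaf.

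For example, the classifiers made of an offset and $t$ Gaussians, with arbitrary weights, centres, and covariance matrices, form a single program of cost $t$. So does a network of any depth with $t$ logistic or hyperbolic tangent units and any finite number of rectified linear, threshold, and polynomial units. Finitely many programs of cost at most $t$ can be merged into one of cost at most $t$, with an extra parameter selecting among them.

### 2.3 Transcendence and definability

We use two results from the literature. The first is a special case of Theorem 3 of (Ax 1971).

**Ax's theorem.** *Let $q_1,\dots,q_r$, with $r\ge1$, be real analytic functions on an interval. If no nontrivial rational linear combination of them is constant, the field $\mathbb R(q_1,\dots,q_r,e^{q_1},\dots,e^{q_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.*

For the second, call a set or function *definable* if it is described by a first order formula over the reals using arithmetic, order, real constants, $\exp$, and analytic functions restricted to compact boxes. The map $(\theta,x)\mapsto\Pi_\theta(x)$ is definable, and so are the derivatives of a definable function where they exist. Definable sets and functions admit analytic cell decompositions (van den Dries and Miller 1994), which has the following consequence.

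**Uniform finiteness.** *In a definable family of subsets of $\mathbb R$, each member is the union of a bounded number of points and intervals. In a definable family of functions of one variable, the domain of each member splits into a bounded number of points and open intervals, on each of which the function is analytic. The bounds depend only on the family.*

## 3 Lower bounds

We begin with the finite kernel, for which linear algebra is enough, and then turn to the Gaussian kernel.

### 3.1 The polynomial kernel

We want to show that the bound $m+1$ can be lowered by exactly two. An *expansion* on some training points is a linear combination of the corresponding $K(\cdot,x_i)$ plus an arbitrary offset.

**Theorem 1.** *For the polynomial kernel of degree $d\ge1$, every decision function (1) is an expansion on at most $m-1$ support vectors. Conversely, there is $\nu=\nu(n,d)$ such that for every even $N$ there is a training set of $N$ points with two properties. For large $C$ the SVM classifies all of it correctly. Every expansion $g$ on at most $m-2$ training points satisfies $y_ig(x_i)>0$ for at most $N/2+\nu$ indexes.*

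Write $K(x,x')=1+\psi(x)\cdot\psi(x')$, where $\psi(x)\in\mathbb R^{m-1}$ lists the nonconstant monomials, suitably scaled. The expansions on a set of points are the functions $u\cdot\psi+b$ with $u$ in the span of their $\psi(x_i)$. Choosing a basis of this span proves the first statement, as in (Downs, Gates, and Masters 2001).

For the converse, write $x=(\xi_1,\dots,\xi_n)$, let $B=d^2+1$, and set

$$F(x)=\xi_2-\xi_1^d-1=w\cdot\psi(x)-1,\qquad \gamma(\tau)=\big(\tau,\ 1+\tau^d,\ \tau^B,\dots,\tau^{B^{n-2}}\big),$$

with only the first two components of $\gamma$ present if $n=2$. If $g$ has degree at most $d$, then $g(\xi_1,1+\xi_1^d,\xi_3,\dots,\xi_n)$ has degree less than $B$ in each variable. Its distinct monomials therefore give distinct powers of $\tau$. Hence $g\circ\gamma$ has degree less than $\nu=B^{n-1}$. It vanishes identically only if $F$ divides $g$, that is, only if $g$ is a constant multiple of $F$.

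Since $F(0)\neq0$ and $\psi(0)=0$, no function $u\cdot\psi$ with $u\ne0$ is such a multiple. A proper subspace of $\mathbb R^{m-1}$ thus contains $\psi(\gamma(\tau))$ for only finitely many $\tau$. We can then choose $\tau_1<\dots<\tau_N$, one at a time, so that $w$ together with any $m-2$ or fewer of the $\psi(\gamma(\tau_i))$ is linearly independent.

Let $y_i=(-1)^i$, and obtain $x_i$ by adding $\delta y_i$ to the second component of $\gamma(\tau_i)$. Then $y_iF(x_i)=\delta>0$. The set is separable, and the SVM classifies it correctly for large $C$.

Suppose that along a sequence $\delta\to0$ some expansion $u\cdot\psi+b$ on at most $m-2$ points is correct at more than $N/2+\nu$ indexes. Normalize $(u,b)$ to unit length. Passing to a subsequence, we may assume that the indexes used and the correct indexes are fixed, and that $(u,b)\to(u_0,b_0)$. By linear independence the coefficients of $u$ stay bounded, so $u_0$ is in the span of at most $m-2$ of the $\psi(\gamma(\tau_i))$. This span does not contain $w$, and so $g_0=u_0\cdot\psi+b_0$ is not a multiple of $F$.

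On the other hand, more than $\nu$ of the pairs $\{2l-1,2l\}$ consist of two correct indexes. For each of them $g_0\circ\gamma$ has a zero in $[\tau_{2l-1},\tau_{2l}]$. This exceeds its degree, and the theorem is proved. ∎

### 3.2 The Gaussian kernel

From now on $K$ is Gaussian. In view of section 3.3 we consider functions slightly more general than (1).

**Definition 2.** A function

$$f(x)=b+\sum_{i=1}^kp_i(x)K(x,x_i)\tag{2}$$

is *admissible* if $k\ge2$, $b\ne0$, the $x_i$ are distinct, and the $p_i$ are nonzero polynomials of degree at most one. Its *rank* $r$ is the dimension over $\mathbb Q$ of the rational span of the vectors $(x_i,1)$.

The rank is at most $k$. Since it is taken over $\mathbb Q$, it is not bounded in terms of $n$. Our main result is that it is the exact cost of recognition.

**Theorem 2.** *Let $f$ be admissible of rank $r$, and let $U$ be an open ball in which $f$ takes both signs. Some program of cost $r$ computes $\operatorname{sign}f$ everywhere. For every program $\Pi$ of cost less than $r$ there are constants $\nu$ and $c>0$ such that:*

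*(a) for every $L$ there is a set $T\subset U$ of $2L$ points, none a zero of $f$, on which every $\Pi_\theta$ agrees with $\operatorname{sign}f$ at most $L+\nu$ times;*

*(b) for every $\theta$, the set of $x\in U$ with $\Pi_\theta(x)\ne\operatorname{sign}f(x)$ has volume at least $c$.*

The upper bound comes from a factorization familiar from fast Gaussian gridding (Greengard and Lee 2004). The additive group $\Gamma$ generated by the $x_i-x_1$ is free of rank $r-1$. Let $a_1,\dots,a_{r-1}$ be a basis, and let $\lambda_i\in\mathbb Z^{r-1}$ be the coordinate vector of $x_i-x_1$. The $\lambda_i$ are distinct and generate $\mathbb Z^{r-1}$, and $\lambda_1=0$. Put

$$E_0=K(x,x_1),\qquad E_j=\exp(a_j\cdot x/\sigma^2),\qquad E^{\lambda_i}=\prod_{j=1}^{r-1}E_j^{\lambda_{ij}}.$$

Expanding the squares, we find positive constants $\kappa_i$ such that

$$K(x,x_i)=\kappa_iE_0E^{\lambda_i},\qquad f=b+E_0\sum_i\kappa_ip_iE^{\lambda_i}.\tag{3}$$

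Thus $r$ calls suffice. The lower bound takes three steps.

#### 3.2.1 The order of a decision curve

We say that an analytic function $h$ on an interval *satisfies an equation of order $t$* if $P(s,h,h',\dots,h^{(t)})\equiv0$ for some nonzero real polynomial $P$. The degree of $P$ is the *degree* of the equation.

**Lemma 1.** *Let $n=2$ and let $f$ be admissible of rank $r$. If $h$ is analytic on an open interval and $f(s,h(s))\equiv0$, then $h$ satisfies no equation of order less than $r$.*

We first show that the graph of $h$ lies neither in a line nor in a circle. In the case of a line, $f$ would vanish on the whole line by analyticity, whereas it tends to $b\ne0$ at infinity.

In the case of a circle, identify the plane with $\mathbb C$ and write the points of the circle as $x_0+\rho\zeta$ with $|\zeta|=1$. On the circle $f$ becomes

$$b+\sum_i\tilde p_i(\zeta)\exp\big(\bar\mu_i\zeta+\mu_i/\zeta\big),\qquad \mu_i=\frac{\rho(x_i-x_0)}{2\sigma^2}.$$

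The $\tilde p_i$ are nonzero Laurent polynomials, because a nonzero affine function cannot vanish on a circle. This expression is holomorphic for $\zeta\ne0$ and vanishes on an arc, hence everywhere. Choose $i$ with $|\mu_i|$ maximal. Since $k\ge2$ and the $\mu_j$ are distinct, we have $\mu_i\ne0$ and $\operatorname{Re}(\bar\mu_j\mu_i)<|\mu_i|^2$ for $j\ne i$. Along $\zeta=R\mu_i$, with $R\to+\infty$, the $i$th term then dominates $b$ and all the other terms, a contradiction.

We now regard all functions as functions of $s$, by restriction to the graph. If a nontrivial rational combination of $\log E_0,\dots,\log E_{r-1}$ were constant, the graph would lie in a line or a circle. Ax's theorem therefore applies to these $r$ functions. They are polynomials in $s$ and $h$. Moreover, equation (3) with $f=0$ and $b\ne0$ expresses $E_0$ rationally in terms of

$$s,\ h,\ E_1,\dots,E_{r-1}.\tag{4}$$

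The $r+1$ functions (4) thus generate a field of transcendence degree at least $r+1$. In other words, they are algebraically independent.

Next we show that they all belong to the field $\mathcal F=\mathbb R(s,h,h',h'',\dots)$. Let $\phi_i=\kappa_ip_iE_0E^{\lambda_i}$ be the $i$th term of $f$. Since the functions (4) are algebraically independent and the $\lambda_i$ distinct, the $\phi_i$ are linearly independent over $\mathbb R$. Being analytic, they have a nonzero Wronskian.

As $\phi_i'/\phi_i\in\mathcal F$, we can write $\phi_i^{(l)}=M_{li}\phi_i$ with $M_{li}\in\mathcal F$, for $l=0,\dots,k-1$. The determinant of $M$ is the Wronskian divided by $\prod_i\phi_i$, so $M$ is invertible. Differentiating $\sum_i\phi_i=-b$ gives

$$M(\phi_1,\dots,\phi_k)^{\top}=(-b,0,\dots,0)^{\top},$$

and hence $\phi_i\in\mathcal F$. Taking the ratios $\phi_i/\phi_1$ we get $E^{\lambda_i}\in\mathcal F$. Since the $\lambda_i$ generate $\mathbb Z^{r-1}$, the field $\mathcal F$ contains $E_1,\dots,E_{r-1}$ and has transcendence degree at least $r+1$.

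Finally, suppose that $h$ satisfies an equation of order $t$. Then for some $l\le t$ the function $h^{(l)}$ is algebraic over $\mathbb R(s,h,\dots,h^{(l-1)})$. Differentiating its minimal equation shows that $\mathbb R(s,h,\dots,h^{(l)})$ contains $h^{(l+1)}$, and so equals $\mathcal F$. The transcendence degree of $\mathcal F$ is then at most $t+1$, and $t\ge r$. ∎

#### 3.2.2 The curves that a program can follow

Consider a program with input $(s,z)\in\mathbb R^2$. Let $B_\theta$ be the closed set of points at which $\Pi_\theta$ is not locally constant. The following fact is proved in the Appendix.

**Lemma 2.** *For every program of cost at most $t$ there is a number $D$, independent of $\theta$, such that every analytic function on an open interval with graph in $B_\theta$ satisfies an equation of order $t$ and degree at most $D$.*

The parameters may diverge while the boundary converges, as when the centres of two Gaussians collide. The uniform bound on the degree lets us control such limits.

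**Lemma 3.** *Let $\Pi$ have cost at most $t$. Let $h$ be analytic on an open interval containing a nondegenerate compact interval $Q$, and suppose that $h$ satisfies no equation of order $t$. For $\delta>0$ put*

$$A(\theta,\delta)=\{s\in Q:\ \Pi_\theta(s,h(s)+\delta)\ne\Pi_\theta(s,h(s)-\delta)\}.$$

*Then $A(\theta,\delta)$ has at most $\nu$ connected components, with $\nu$ independent of $\theta$ and $\delta$. Their lengths tend to 0 as $\delta\to0$, uniformly in $\theta$.*

The family $A(\theta,\delta)$ is definable, so the first statement is uniform finiteness.

If $s\in A(\theta,\delta)$, the vertical segment joining the points $(s,h(s)\pm\delta)$ meets $B_\theta$. Let $\eta_{\theta,\delta}(s)$ be the ordinate of the lowest point of intersection. These functions form a definable family, and $|\eta_{\theta,\delta}-h|\le\delta$. By uniform finiteness, $A(\theta,\delta)$ splits into a bounded number of points and open intervals on which $\eta_{\theta,\delta}$ is analytic and each of the first $t+1$ derivatives of $\eta_{\theta,\delta}-h$ has constant sign, possibly zero.

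Suppose that the second statement fails. Then there are $\theta_j$ and $\delta_j\to0$ for which one of these intervals has length bounded away from zero. Passing to a subsequence, we may assume that all the selected intervals contain one open interval $Q'$. Write $\eta_j=\eta_{\theta_j,\delta_j}$ and $\epsilon_j=\eta_j-h$.

We claim that $\epsilon_j^{(l)}\to0$ pointwise on $Q'$ for $l=0,\dots,t$. This is clear for $l=0$. For $1\le l\le t$ the function $\epsilon_j^{(l)}$ is monotone. Its value at $s$ therefore lies between the left and right difference quotients of $\epsilon_j^{(l-1)}$ at $s$, taken with a fixed small step. Both quotients tend to zero by induction.

By Lemma 2, $\eta_j$ satisfies an equation $P_j$ of order $t$ and degree at most $D$. Normalize the coefficient vector of $P_j$ to unit length. A subsequence converges to a polynomial $P\ne0$, and the claim gives $P(s,h,\dots,h^{(t)})=0$ on $Q'$. By analyticity this holds on the whole domain of $h$, against the hypothesis. ∎

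#### 3.2.3 Proof of the lower bound

We can now complete the proof of Theorem 2. Choose $x',x''\in U$ with $f(x')<0<f(x'')$, with all $p_i(x')\ne0$, and with $(x''-x')\cdot a\ne0$ for every nonzero $a\in\Gamma$. This is possible because $\Gamma$ is countable.

Take any plane through $x'$ and $x''$. On it, $K(\cdot,x_i)$ is a positive multiple of the Gaussian centred at the orthogonal projection of $x_i$. The linear part of the projection is injective on $\Gamma$. Hence the restriction of $f$ to the plane is admissible of rank $r$. Restricting $\Pi$ to the plane does not increase its cost.

Use orthonormal coordinates $(s,z)$ with $x'$ and $x''$ on the $z$ axis. For every small $s$ the function $f(s,\cdot)$ changes sign in $U$, and so has a zero of odd order there. Some odd order $\mu$ occurs for uncountably many $s$. The corresponding zeros lie in

$$U\cap\{\partial_z^{\mu-1}f=0,\ \partial_z^\mu f\ne0\},$$

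which by the implicit function theorem is a countable union of analytic graphs over open intervals. One of these graphs, $z=h(s)$, contains uncountably many of the zeros. By the identity theorem, $f,\partial_zf,\dots,\partial_z^{\mu-1}f$ vanish on all of it.

Let $Q$ be a nondegenerate compact interval in the domain of $h$. For all small $\delta$ and all $s\in Q$, the points $(s,h(s)\pm\delta)$ lie in $U$ and, by Taylor's formula, $f$ has opposite nonzero signs at them. Therefore $\Pi_\theta$ is wrong at one of the two unless $s\in A(\theta,\delta)$. By Lemma 1, we can apply Lemma 3 with $t=r-1$.

To prove (a), fix $L$ distinct abscissas in $Q$. Take $\delta$ so small that, for every $\theta$, no component of $A(\theta,\delta)$ contains two of them. Let $T$ consist of the $L$ corresponding pairs of points. At most $\nu$ pairs are entirely correct, so at most $L+\nu$ points are correct.

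To prove (b), take a small $\delta_0$ such that $A(\theta,\delta)$ has measure at most $|Q|/2$ for all $\theta$ and all $\delta<\delta_0$. Integrating over $\delta$, we find that the disagreement within $U$ in our plane has area at least $\delta_0|Q|/2$. This settles the case $n=2$.

For $n>2$, the conditions on $x'$ and $x''$ are preserved by small translations. Every nearby parallel plane thus has its own positive lower bound on this area. If the volume of disagreement tended to zero along a sequence $\theta_j$, then by Fubini's theorem the area would tend to zero, along a subsequence, in almost every parallel plane. This is a contradiction. ∎

#### 3.2.4 Almost all training sets

We now check that a trained SVM typically has nonzero offset and full rank.

**Corollary.** *Fix $N$, the labels, $C$, and $\sigma$. For Lebesgue almost every $(x_1,\dots,x_N)$ the following holds. If the SVM has $k\ge3$ support vectors, at least one margin vector, and a decision function $f$ taking both signs, then the least cost of a program computing $\operatorname{sign}f$ is $k$. Statements (a) and (b) of Theorem 2 hold for every program of smaller cost.*

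Each nontrivial rational relation among the $(x_i,1)$ holds on a null set, so almost everywhere the rank is $k$. It remains to show that $b\ne0$ almost everywhere.

There are finitely many choices for the index sets $I\neq\emptyset$ of the margin vectors and $J$ of the errors. Fix one. Both labels occur in $I\cup J$, because $\sum\alpha_iy_i=0$. Let $K_I$ be the kernel matrix of the margin vectors, and put $u=K_I^{-1}\mathbf 1$ and $k_j=(K(x_i,x_j))_{i\in I}$. Multiplying the equations $f(x_i)=y_i$, $i\in I$, by $u_i$, summing, and using $\sum\alpha_iy_i=0$, we obtain

$$b=\frac{u\cdot y_I+C\sum_{j\in J}y_j(1-u\cdot k_j)}{u\cdot\mathbf 1}.\tag{5}$$

The right hand side is analytic on the set of all configurations of distinct points, which is connected since $n\ge2$. Its zero set is therefore null, provided it is not constant.

If $J$ contains an index $j$, then $u\cdot k_j$ tends to 0 as $x_j$ goes to infinity and to 1 as $x_j$ approaches a point indexed by $I$. So (5) is not constant.

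If $J$ is empty, two of the $k\ge3$ points have the same label $y$. Keep their kernel value equal to $\kappa\in(0,1)$, and let all other distances tend to infinity. Then (5) tends to the weighted mean of $y$, with weight $2/(1+\kappa)$, and of the other $k-2$ labels, each with weight 1. One of these labels is $-y$, so the limit depends on $\kappa$. Again (5) is not constant. ∎

### 3.3 An example

The set $T$ of Theorem 2 is a test set close to the decision surface. One might hope that a shorter machine could at least classify the training set. The following example shows that it may fail there too.

**Theorem 3.** *Let $k\ge3$, let $\sigma>0$, and let $\Pi$ be a program of cost at most $k-2$. There is a constant $\nu$ for which there are training sets of arbitrarily large size $N$ with two properties. For all large $C$ the Gaussian SVM has exactly $k$ support vectors and classifies every training point correctly. For every $\theta$, $\Pi_\theta$ classifies at most $N/2+\nu$ training points correctly.*

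The idea is to place two support vectors of opposite label very close together. The margin strip then becomes so thin that $T$ lies outside it.

**The limiting function.** Take distinct points $x_1,\dots,x_{k-1}$ and a unit vector $e$. Let

$$\chi(x)=\sigma^{-2}\,e\cdot(x-x_1)\,K(x,x_1)$$

be the derivative of $K(x,\cdot)$ at $x_1$ in the direction $e$. We determine the coefficients of

$$g=b+\beta\chi+\sum_{i=1}^{k-1}\gamma_iK(\cdot,x_i)$$

from the square linear system

$$\partial_eg(x_1)=1,\qquad g(x_i)=0\quad(1\le i\le k-1),\qquad\sum_i\gamma_i=0.\tag{6}$$

By the reproducing property, the squared norm of $g-b$ in feature space is

$$\beta\,\partial_eg(x_1)+\sum_i\gamma_i\big(g(x_i)-b\big).$$

This vanishes for a solution of the homogeneous system. Since $\chi$ and the $K(\cdot,x_i)$ are linearly independent, such a solution is zero, and (6) is nonsingular. For the solution of (6) the same formula gives $\beta=\|g-b\|^2>0$.

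We now choose the points. Let $x_2=x_1+e$, and put $\kappa=K(x_1,x_2)\in(0,1)$ and $\Delta=\chi(x_2)>0$. The ratios $\hat\gamma_i=\gamma_i/\beta$ and $\hat b=b/\beta$ are determined by the last two conditions in (6). As $x_3,\dots,x_{k-1}$ recede from $x_1$ and from one another, these conditions tend to the nonsingular system

$$\hat\gamma_1+\kappa\hat\gamma_2+\hat b=0,\qquad \kappa\hat\gamma_1+\hat\gamma_2+\hat b=-\Delta,\qquad \hat\gamma_i+\hat b=0\quad(i\ge3),\qquad\sum_i\hat\gamma_i=0.$$

Its solution satisfies

$$\hat b=-\frac{\Delta}{2+(1+\kappa)(k-3)},\qquad 2\hat\gamma_2=(k-3)\hat b-\frac{\Delta}{1-\kappa}.$$

Hence on a nonempty open set of configurations $b<0$, $\gamma_2<0$, and $\gamma_i>0$ for $i\ge3$. We fix one for which the $(x_i,1)$ are independent over $\mathbb Q$.

The function $g$ is then admissible of rank $k-1$, and by (6) it takes both signs near $x_1$. Theorem 2 provides a constant $\nu_0$ and, for every $L$, a set $T$ of $2L$ points on which $g\neq0$ and every $\Pi_\theta$ agrees with $\operatorname{sign}g$ at most $L+\nu_0$ times. We label $T$ by $\operatorname{sign}g$.

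**The training set.** For $\tau>0$, add to $T$ the two points $x_\pm=x_1\pm\tau e$, with labels $\pm1$, and the points $x_2,\dots,x_{k-1}$, with labels $y_i=\operatorname{sign}\gamma_i$. Consider

$$g_\tau=b^\tau+\beta^\tau\,\frac{K(\cdot,x_+)-K(\cdot,x_-)}{2\tau}+\gamma_1^\tau\,\frac{K(\cdot,x_+)+K(\cdot,x_-)}{2}+\sum_{i\ge2}\gamma_i^\tau K(\cdot,x_i),$$

subject to

$$\frac{g_\tau(x_+)-g_\tau(x_-)}{2\tau}=1,\qquad \frac{g_\tau(x_+)+g_\tau(x_-)}2=0,\qquad g_\tau(x_i)=\tau y_i\quad(i\ge2),\qquad\sum_i\gamma^\tau_i=0.$$

As $\tau\to0$ this system tends to (6). For small $\tau$ it has a unique solution, whose coefficients tend to those of $g$, and $g_\tau\to g$ pointwise.

Let $f=g_\tau/\tau$. At each of the $k$ added points $f$ equals the label. The $k$ kernel coefficients of $f$ sum to zero, and for small $\tau$ each has the sign of the corresponding label. For small $\tau$ we also have $yf(x)>1$ at every labelled point $(x,y)$ of $T$.

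The Kuhn-Tucker conditions therefore hold as soon as $C$ exceeds the absolute values of the coefficients. Thus $f$ is the decision function of the SVM, and the added points are its support vectors. The training set has $N=2L+k$ points, and $\Pi_\theta$ is correct on at most $L+\nu_0+k$ of them. We can take $\nu=\nu_0+k$. ∎

In particular, a single training set defeats all sums of $k-2$ Gaussians at once, whatever their offset, weights, centres, and covariance matrices.

## 4 Conclusions

The results differ for the finite and the infinite kernel. For the polynomial kernel, with centres taken from the training set, the bound of Pontil and Verri can be lowered from $m+1$ to $m-1$. One further step can turn a perfect classifier into one at chance level.

For the Gaussian kernel, if the offset is nonzero and the decision function takes both signs, the number of transcendental calls needed for recognition is the rank of the support vectors over $\mathbb Q$. Under the hypotheses of the Corollary, not one exponential can be saved, even by abandoning kernel expansions. The conditions $n\ge2$ and $b\ne0$ cannot simply be dropped from Theorem 2. On the line an admissible function has finitely many zeros, and two Gaussians of opposite weights without offset are separated by a hyperplane. In both cases no call is needed.

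The lower bounds hold for each fixed program, uniformly in its parameters. They do not exclude approximation by larger and larger programs, and we have not estimated how the constant $c$ decreases with program size. Likewise, centres with rational coordinates have rank at most $n+1$, so equation (3) trades exponentials for multiplications whose number depends on the precision. This does not help a program fixed in advance. For a given $T$, statement (a) depends only on the signs of $f$ on $T$, and so it survives rounding the centres and coefficients to sufficiently many digits.

Finally, we have not determined whether $k-2$ can be replaced by $k-1$ in Theorem 3.

## Appendix

Here we prove Lemma 2. The first step presents the computed values as a Noetherian chain, a standard device (Gabrielov and Khovanskii 1998). We also use four facts on semialgebraic sets (Bochnak, Coste, and Roy 1998, chapter 2):

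- first order formulas in semialgebraic conditions define semialgebraic sets;
- semialgebraic maps do not increase dimension;
- if $S$ is nonempty, $\overline S\setminus S$ has smaller dimension than $S$;
- a subset of $\mathbb R^j$ of dimension less than $j$ has empty interior.

**Derivatives along a path.** For every call or root $v=g(u)$, the derivative $g'(u)$ is a rational function of $u$ and $v$, defined whenever the operation is legal. We insert, right after the operation, free instructions that compute it. This changes neither output nor cost.

Fix a path $\pi$ from the root to a leaf, and let $v=(v_1,\dots,v_\ell)$ be the values computed on it. If we execute the operations of $\pi$ and ignore its tests, the $v_j$ are analytic on the open set of $(\theta,s,z)$ where the operations are legal. By the chain rule and induction on $j$, their partial derivatives in $s$ and $z$ are polynomials in $(\theta,s,z,v)$. Hence there are derivations $X$ and $Y$ of the ring $\mathbb R[\theta,s,z,v]$ which become $\partial_s$ and $\partial_z$ when the computed values are substituted for $v$.

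For each value $u$ tested on $\pi$, the increasing sequence of ideals $(u,Yu,\dots,Y^ju)$ stabilizes, by Hilbert's basis theorem. Let $j_0$ be an index at which it has stabilized for all paths and all tested values. It does not depend on $\theta$.

**A regular equation for the boundary.** Fix $\theta$ and an analytic function $\eta$ with graph in $B_\theta$. Suppose that a point of the graph follows the path $\pi$. Then some value tested on $\pi$ vanishes at that point without vanishing identically near it. Otherwise all nearby points would follow $\pi$, and the output would be locally constant.

The same path $\pi$ and the same value $u$ occur for uncountably many abscissas, and one of these, $s_0$, is an accumulation point of the others. Thus $u$ vanishes on the graph near $s_0$, but not on a whole neighbourhood of $(s_0,\eta(s_0))$. There is then a least $\mu\ge1$ such that $\partial_z^\mu u$ does not vanish identically on the graph near $s_0$. By the choice of $j_0$ we have $\mu\le j_0$.

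Put $G=Y^{\mu-1}u$. Over some subinterval, $G=0$ and $YG\ne0$ along the graph. Implicit differentiation gives there

$$\eta^{(l)}=Z^lz,\qquad\text{where}\quad Z=X-\frac{XG}{YG}\,Y.\tag{7}$$

The $Z^lz$ are rational functions of $(\theta,s,z,v)$ whose denominators are powers of $YG$.

**Counting dimensions.** Let $W_\theta$ be the set of $(s,z,v)$ that obey the free instructions of $\pi$, the results of the calls being left unconstrained. It is semialgebraic. Each of its points is determined semialgebraically by $s$, $z$, and the results of at most $t$ calls, so $\dim W_\theta\le t+2$. Let

$$S_\theta=W_\theta\cap\{G\ne0\},\qquad V_\theta=\big(\overline{S_\theta}\setminus S_\theta\big)\cap\{YG\ne0\}.$$

Then $\dim V_\theta\le t+1$. The points $(s,\eta(s),v)$ computed over our subinterval belong to $V_\theta$. Indeed $G$ vanishes at them, and becomes nonzero if the operations of $\pi$ are executed with a slightly different $z$.

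By (7), the vectors $(s,\eta,\dots,\eta^{(t)})$ over the subinterval lie in the image $R_\theta\subset\mathbb R^{t+2}$ of $V_\theta$ under the map $(s,z,Zz,\dots,Z^tz)$. This image has dimension at most $t+1$, and hence empty interior.

**A uniform degree.** The set $\{(\theta,\omega):\omega\in R_\theta\}$ is semialgebraic, so it is described by the signs of finitely many polynomials $P_i(\theta,\omega)$. For our $\theta$, let $P$ be the product of those $P_i(\theta,\cdot)$ that are not the zero polynomial. If $P(\omega)\ne0$, all the signs are constant near $\omega$. Since $R_\theta$ has empty interior, such an $\omega$ is not in $R_\theta$. Thus the nonzero polynomial $P$ vanishes on $R_\theta$.

It follows that $P(s,\eta,\dots,\eta^{(t)})=0$ on the subinterval and, by analyticity, on the whole domain of $\eta$. The degree of $P$ is bounded in terms of $\pi$, $u$, and $\mu$ alone. There are finitely many such triples, and the largest of the bounds is the required $D$. ∎
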